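# Convergence to the Value of a Zero-Sum Game Beyond Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players repeatedly play an unknown zero-sum game with payoffs in $[-1,1]$, each observing its exact payoff vector. We ask how fast their average payoff can approach the value of the game. For $n\times n$ games and $T\ge\max\{2,\ln^2 n\}$ rounds, we show that the optimal worst-case error is
$$\Theta\left(\frac1T+\frac{\ln n}{T\ln T}\right),$$
for deterministic and randomized protocols alike. This improves both the $O(\frac{\ln n}{T})$ upper bound that follows from regret minimization and the $\Omega(\frac1T)$ lower bound of Daskalakis, Deckelbaum and Kim. The rate is attained by a strongly-uncoupled no-regret algorithm in exact real arithmetic. For $n\times m$ games the same result holds with $\min\{n,m\}$ in place of $n$, once $T$ exceeds a fixed power of $\ln nm$. For deterministic protocols in square games, we also determine the optimal error at every $T$ and its trade-off with regret. Such a protocol cannot be optimal in both respects.

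JEL classification: C72, C73

## 1. Introduction

The minimax theorem assigns to a zero-sum game $(-A,A)$, with $A\in[-1,1]^{n\times m}$, a value $v$: the amount that one round is worth to the column player. Players who do not know $A$ have to learn it as they play. If they use the mixed strategies $x_t$ and $y_t$ in round $t$, the total that changes hands differs from what the game is worth by the *imbalance*
$$D_T=\sum_{t=1}^T x_t^{\top}Ay_t-Tv .$$
The quantity $|D_T|/T$ is their rate of convergence to the value.

Daskalakis, Deckelbaum and Kim [4] asked for the optimal rate. They designed a no-regret algorithm whose imbalance in self-play is logarithmic in $T$ and polylogarithmic in $n$ and $m$. They also proved that every protocol has imbalance $\Omega(1)$ in some game. Optimistic algorithms later reduced the upper bound to $O(\ln nm)$ [10, 12], and to $O(\sqrt{\ln n\ln m})$ when the dimensions are known [14].

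These upper bounds all rest on the fact that $|D_T|$ is at most the larger of the two players' regrets. For deterministic protocols, that approach has reached its limit. Tsuchiya [15] has determined their optimal regret, which is $\Theta(\min\{T,\ln n\})$ in $n\times n$ games. His lower bound settles the convergence of average *strategies*. It does not apply to average *payoffs*, where errors of opposite signs can cancel. The optimal imbalance has thus remained between $\Omega(1)$ and $O(\ln n)$, and we study the following questions. *Can the average payoff converge faster than the best regret bound implies? If so, how fast, and at what cost?*

Throughout, $n,m\ge2$, $\kappa=\min\{n,m\}$, and all implied constants are absolute. The answer is given by the function
$$\psi(\kappa,T)=\min\left\{T,\;1+\frac{\ln\kappa}{\ln\left(2+T/\ln\kappa\right)}\right\}.$$
It grows until $T$ is about $\ln\kappa$ and then *decreases*. It is bounded once $T$ is a fixed positive power of $\kappa$.

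**Theorem 1.** *There is a deterministic learning algorithm in exact real arithmetic,* NoRegretPayback, *whose regret over $n$ experts is $O(\sqrt{T\ln n})$ for all $T$ and all payoff sequences in $[-1,1]^n$. When both players of an $n\times m$ game use it, the dynamics are strongly uncoupled and*
$$|D_T|=O(\psi(\kappa,T)).$$
*This holds for all $T$ if $n=m$, and for all $T\ge(\ln nm)^{104}$ in general.*

Strong uncoupledness, introduced in [4], means that a player starts with no knowledge of the matrix or of the opponent's number of strategies, and stores only a constant number of vectors. We have not optimized the exponent $104$.

The matching lower bound places no restriction on communication, storage or computation.

**Theorem 2.** *Fix $n,m$ and $T$, and suppose that the players do not initially know $A$.*

*(a) Every deterministic protocol has $|D_T|=\Omega(\psi(\kappa,T))$ in some $n\times m$ game.*

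*(b) Every randomized protocol has $\mathbb E|D_T|=\Omega\left(\min\{T,\,1+\frac{\ln\kappa}{\ln(T+1)}\}\right)$ in some $n\times m$ game. This is $\Omega(\psi(\kappa,T))$ whenever $T\ge\ln^2\kappa$.*

In our protocol, a player who is found to have been overpaid returns the excess, through occasional rounds of play that may be far from equilibrium. These rounds cost regret, and some such cost is unavoidable. Let $R_T$ be the sum of the two players' regrets, so that $R_T/T$ is the duality gap of the average strategies.

**Theorem 3.** *Let $R\ge1$.*

*(a) Fix $n,m$ and $T$. A deterministic protocol with $R_T\le R$ in every $n\times m$ game has $|D_T|=\Omega(\psi(\kappa,\min\{R,T\}))$ in some $n\times m$ game.*

*(b) There is an absolute constant $C$ such that, if $n=m$ and $R\ge C\ln n$, a variant of* NoRegretPayback *has $R_T\le R$ and $|D_T|=O(\psi(n,\min\{R,T\}))$ in self-play for all $T$.*

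In particular, consider deterministic protocols for square games and any $T\ge\ln n$. Optimal regret $O(\ln n)$ forces worst-case imbalance $\Omega(\ln n)$. Bounded imbalance forces worst-case regret $n^{\Omega(1)}$.

**Related work.** The quantity $|D_T|$ is called Nash equilibrium regret in the study of time-varying games [2]. Our feedback model is equivalent to access to $A$ by matrix-vector products. The number of products needed to find an $\epsilon$-equilibrium is $\epsilon^{-2/3}$ up to logarithmic factors, in high dimension [8, 9, 16]. Those results concern the final output of a computation, so they do not account for the payoffs exchanged while it runs. We borrow several techniques from this literature and credit them where they are used.

**Future work.** Our bounds do not match for very skewed games when $T$ is polylogarithmic in the larger dimension. For randomized protocols in square games with $T<\ln^2n$, they differ by at most a factor $O(\ln\ln n)$. We prove Theorem 3(a) only for deterministic protocols. Finally, our protocol relies on exact arithmetic and close coordination, and it would be interesting to obtain its rate with a simple update rule.

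**Structure.** Section 2 describes the model and our approach. Sections 3 through 5 give the high-level proofs of Theorems 1 and 3(b), and Sections 6 and 7 supply the details. Section 8 proves the lower bounds.

## 2. Regret, Game Dynamics, and Outline of the Approach

### 2.1. Learning from Experts.

In each round a learner chooses a point $x_t$ of the simplex $\Delta_n$ and then observes a payoff vector $u_t\in[-1,1]^n$. Its *regret* after $T$ rounds is $\max_i\sum_{t\le T}u_t(i)-\sum_{t\le T}x_t^\top u_t$. We use the following standard guarantee for the multiplicative weights update (MWU) algorithm with a decreasing learning rate.

**Lemma 4** ([3, Section 2.3])**.** *MWU has regret $O(\sqrt{T\ln n})$ for all $T$ and all payoff sequences. It stores only the cumulative payoff vector and the round number.*

### 2.2. Dynamics in Zero-Sum Games.

The row player minimizes $x^\top Ay$ and the column player maximizes it. We call this number the *payoff* of the profile $(x,y)$. After round $t$ the row player observes $-Ay_t$ and the column player observes $A^\top x_t$, so both know the payoff of the round. The *gap* of a profile is
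$$\operatorname{gap}(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i .$$
Both $v$ and the payoff of $(x,y)$ lie between $\min_i(Ay)_i$ and $\max_j(A^\top x)_j$. It follows that the row player's regret is at least $D_T$ and the column player's is at least $-D_T$. Moreover,
$$R_T=\max_j\sum_{t\le T}(A^\top x_t)_j-\min_i\sum_{t\le T}(Ay_t)_i\le2T .$$

In the lower bounds, a *protocol* is any measurable rule that selects $(x_t,y_t)$ from $n,m,T$ and the past observations of both players. A randomized protocol may also use a shared random seed.

The upper bounds are in the *strongly-uncoupled* model of [4]:

1. A player initially knows only its role, its own number of strategies, and the bound $1$ on the payoffs.
2. Between rounds it stores $O(1)$ scalars and $O(1)$ vectors of its own dimension.
3. In each round it performs polynomially many exact real operations, including exponentials and logarithms.

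Our players send each other scalars through their choice of strategies, among them $\ln n$ and $\ln m$. They never pack several numbers into the digits of one, and they never store the matrix.

We write $\ell=\ln\kappa$ and $L=\ln nm$. Thus $L\ge2\ell\ge2\ln2$.

### 2.3. Outline of the Approach.

Suppose that the column player has been overpaid. The excess can be returned only by playing profiles whose payoff is below $v$. If the smallest entry of $A$ is $v-\delta$, at most $\delta$ can be returned per round, so overpayments are essentially permanent when $\delta\approx1/T$. Underpayments are likewise permanent when $v$ is that close to the largest entry.

The players must therefore rule out one of these two situations quickly. This takes about $\ln\kappa/\ln(1/\delta)$ rounds, which explains the form of $\psi$.

- Section 3 provides two computations. One estimates $v$ with error $o(1/T)$. The other certifies that there is room on at least one side of $v$.
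- Section 4 runs both in the background of the play. The players err in the direction from which they can recover, and pay back errors as they discover them.
- Section 5 protects each player against a dishonest opponent.
- Section 8 constructs games in which $v$ is close to an extreme entry, but the players cannot quickly tell which one.

## 3. Two Joint Computations

In a *joint computation*, each player holds $O(1)$ scalars and $O(1)$ vectors of its own dimension. A *step* consists of linearly many local operations followed by one of three transfers:

- the row player learns $Aw$ for a vector $w$ held by the column player;
- the column player learns $A^\top w$ for a vector $w$ held by the row player;
- one player learns a scalar held by the other.

Section 4 shows how to carry out steps by playing the game.

**Lemma 5.** *There are a constant $C_1\ge1$ and a joint computation,* Solve, *that maintains a* candidate *profile whose gap after $s$ steps is at most $(C_1L/s)^{26/25}$.*

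We need an exponent larger than $1$, so that the gaps are summable. Karmarkar, O'Carroll and Sidford [7, 8] obtain better exponents using more storage and additional logarithmic factors. Section 6.1 derives the form stated here from their ideas and the conjugate gradient method.

The players also keep four *records*
$$a\le\underline v\le v\le\overline v\le b .$$
Here $\underline v$ and $\overline v$ are the best bounds on $v$ found so far. The numbers $a$ and $b$ are the lowest and highest payoffs recorded so far, and a profile attaining each is stored. Initially $a=\underline v=a_0$ and $b=\overline v=b_0$, for some $a_0<b_0$. Define the *room below* and the *room above* by
$$\rho^-=\underline v-a,\qquad \rho^+=b-\overline v .$$
Records only improve, so neither room ever decreases.

**Lemma 6.** *There is a joint computation,* Scout, *whose iterations take $O(1)$ steps each, such that after $s\ge1$ iterations*
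$$\overline v-\underline v\le8\,\kappa^{8/s}\max\{\rho^-,\rho^+\}.$$
*This remains true if other computations also improve the records.*

## 4. Honest Dynamics That Pay Back

In this section both players follow the protocol.

### 4.1. Computing While Playing.

The first four rounds use the profiles
$$(x^0,y^0),\quad(x^1,y^0),\quad(x^1,y^1),\quad(x^2,y^1).$$
Here $x^0$ and $y^0$ are uniform, and $x^1,y^1,x^2$ are best responses to $y^0,x^1,y^1$ respectively. Let $a_0,b_0,c_0$ be the payoffs of rounds two, three and four. Then $a_0\le v\le b_0$ and $c_0\le b_0$.

If $a_0=b_0$, then $(x^1,y^0)$ is an equilibrium. If $c_0=b_0$, then $(x^1,y^1)$ is an equilibrium. In these cases the players repeat that equilibrium forever, and their regrets and imbalance are $O(1)$. From now on assume $a_0,c_0<b_0$, and initialize the records from rounds two and three.

The remaining rounds are divided into *stages* $s=0,1,2,\dots$ of $K$ rounds each, for a constant $K$. Each stage has a *base profile* $(x,y)$, which is played in its first round and in every round not needed for a transfer.

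For transfers we use the small mixtures of [4]. Let $\epsilon_s=(s+1)^{-2}$. If the row player plays $(1-\epsilon_s)x+\epsilon_sx'$, then the column player, who has already seen $A^\top x$, recovers $A^\top x'$.

To send a real number $r$, the row player takes $x'=(1-\lambda)x^1+\lambda x^2$ with $\lambda=1/(1+e^{-r})$. The column player computes $(A^\top x')^\top y^1=b_0+\lambda(c_0-b_0)$, which determines $r$. An arbitrary vector is a difference of nonnegative multiples of two strategies, so its product with $A^\top$ can be sent in four rounds. Transfers in the other direction use $y^1$ and $y^0$ in the same way.

Thus a stage can accommodate any fixed number of steps. The payoffs and payoff vectors in stage $s$ differ from those of its base profile by at most $2\epsilon_s$ in each coordinate. Since $\sum_s\epsilon_s<\infty$, all transfers together change the imbalance and the regrets by $O(1)$.

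### 4.2. The HonestPayback($B$) Protocol.

The parameter $B\in\mathbb N\cup\{\infty\}$ limits the number of stages spent paying back. Let
$$\nu(s)=\min\{B,\;s,\;\lfloor\sqrt{s\ell}\rfloor\}.$$
Call stage $s\ge1$ *open* if $\nu(s)>\nu(s-1)$. The increments of $\nu$ are $0$ or $1$, so exactly $\nu(s)$ of the stages $1,\dots,s$ are open.

Each player also keeps a private copy of MWU.

- The *low proposal* consists of the column player's MWU strategy and a best response to it. Its payoff is at most $v$.
- The *high proposal* consists of the row player's MWU strategy and a best response to it. Its payoff is at least $v$.

A player updates its copy once in each stage whose base profile is the proposal built from that copy, using the payoff vector of the stage's first round.

Stage $0$ has base profile $(x^1,y^0)$, and in it the players exchange $\ln n$ and $\ln m$. For $s\ge1$, let $P_s$ denote the payoff of the base profile of stage $s$. That profile is chosen during stage $s-1$, in $O(1)$ steps, as follows.

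> **Algorithm 1: choosing the base profile of stage $s$.**
>
> Perform one step of Solve and one iteration of Scout. Compute the gap $g_s$ of the candidate, and use its two best-response payoffs to update $\underline v$ and $\overline v$. Form both proposals, and use their payoffs to update $a$ and $b$. Let $\Sigma=P_1+\dots+P_{s-1}$, and apply the first rule that fits.
>
> 1. *Pay back.* If $s$ is open and $\Sigma>(s-1)\overline v$, choose the stored profile with payoff $a$. If $s$ is open and $\Sigma<(s-1)\underline v$, choose the one with payoff $b$.
> 2. *Use the candidate.* If $g_s\le\sqrt{\ell/s}$, and either $g_s\le\min\{\rho^-,\rho^+\}$ or $\nu(s-1)=B$, choose the candidate.
> 3. *Err on the safe side.* Choose the low proposal if $\rho^+\ge\rho^-$, and the high proposal otherwise.

The two guarantees below are proved in Section 7.

**Lemma 7.** *There is a constant $C_0$ such that, for all $B$ and $T$, the row and column players' regrets are at most $C_0\sqrt{T\ln n}$ and $C_0\sqrt{T\ln m}$ respectively. If $n=m$ and $B\ge L$, both regrets are also $O(B)$.*

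**Lemma 8.** *Let $U=\min\{B,T\}$ and $Q=U\ell^3/L^4$. There is a constant $C_2\ge2$ such that, whenever $Q\ge C_2$,*
$$|D_T|=O\left(1+\frac{\ell}{\ln Q}+L\,Q^{-1/100}\right).$$

## 5. No-Regret Dynamics

As in [4], a player protects itself by monitoring its own regret. In NoRegretPayback($B$), a player with $n$ strategies follows HonestPayback($B$) until either its regret after some round $t$ exceeds $C_0\sqrt{t\ln n}$, or an instruction is undefined or yields an invalid strategy. From then on it runs a fresh copy of MWU. We write NoRegretPayback for the case $B=\infty$.

Against any payoff sequence, the regret up to the switch is at most $C_0\sqrt{T\ln n}+2$. By Lemma 4, the regret afterwards is $O(\sqrt{T\ln n})$. The total regret is at most the sum of the two. If both players are honest, Lemma 7 shows that neither ever switches. The monitor needs only the cumulative payoff and the cumulative payoff vector, so the dynamics are strongly uncoupled.

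*Proof of Theorem 1.* It remains to bound the imbalance. Here $U=T$, and trivially $|D_T|\le2T$.

Suppose that $n=m$, so that $Q=T/(16\ell)$. If $Q\ge C_2$, Lemma 8 gives $|D_T|=O(1+\ell/\ln Q)$, which together with the trivial bound is $O(\psi(n,T))$. Otherwise $T=O(\ell)$, so $\psi(n,T)=\Theta(T)$ and the trivial bound suffices.

Now let $n,m$ be arbitrary and $T\ge L^{104}$. Since $\ell^3>1/4$, we have $Q\ge T^{100/104}/4\ge L^{100}/4$. If $Q\ge C_2$, Lemma 8 gives $|D_T|=O(1+\ell/\ln T)=O(\psi(\kappa,T))$. Otherwise $T=O(1)$. ∎

*Proof of Theorem 3(b).* Take $B=\lfloor R/C_3\rfloor$. By Lemma 7, we can choose $C_3$ and then $C$ so that $B\ge L$ and $R_T\le R$ for all $T$. We have $U=\Theta(\min\{R,T\})$, so it suffices to prove $|D_T|=O(\psi(n,U))$.

If $Q=U/(16\ell)\ge C_2$, this follows from Lemma 8. Otherwise $\psi(n,U)=\Theta(U)$. In that case $|D_T|$ is at most $2T$ and also at most the larger regret, which is $O(B)$. ∎

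## 6. Detailed Description of the Two Computations

### 6.1. The Solve Routine.

We use an entropic proximal point method. Two ideas come from [7]: a proximal step either is long or moves the iterate substantially, and the locally rescaled game matrix has bounded Frobenius norm.

For $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, let $Jz=(Ay,-A^\top x)$. The matrix $J$ is skew-symmetric. Define
$$\Phi(\theta)=\ln\sum_{i\le n}e^{\theta_i}+\ln\sum_{i>n}e^{\theta_i}.$$
Then $\nabla\Phi(\theta)$ is a profile and $\Phi(0)=L$. For every profile $z$ and every $W>0$,
$$\Phi(-WJz)\ge W\operatorname{gap}(z)\ge0.\tag{1}$$
If $q=\nabla\Phi(\theta)$, the Hessian of $\Phi$ at $\theta$ is $GG^\top$, where $G$ has one diagonal block for each player. With $q$ restricted to that player, the block is $\operatorname{diag}(\sqrt q)\,(I-\sqrt q\sqrt q^{\,\top})$. In particular $\|G\xi\|_1\le\sqrt2\|\xi\|_2$. We use three estimates, in which $q'=\nabla\Phi(\theta')$:
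$$\|\nabla\Phi(\theta+Jd)-q\|_1\le\|d\|_1,\tag{2}$$
$$\|\nabla\Phi(\theta+h)-q-GG^\top h\|_1\le2\|G^\top h\|_2^2\qquad\text{if }\|h\|_\infty\le\tfrac12,\tag{3}$$
$$\Phi(\theta')\le\Phi(\theta)+\langle q',\theta'-\theta\rangle-\tfrac14\|q'-q\|_1^2.\tag{4}$$

Estimate (2) holds because each block of the Hessian has norm at most $1$ from $\ell_\infty$ to $\ell_1$. Estimate (4) is Pinsker's inequality applied to each block.

For (3), work in one block and subtract from $h$ its mean under $q$. This changes neither side, and afterwards $|h_i|\le1$. Write $e^{h_i}=1+h_i+r_i$ with $0\le r_i\le h_i^2$, and let $\bar r=\sum_iq_ir_i$. Coordinate $i$ of the vector on the left is $q_ir_i-\bar r\,\nabla\Phi(\theta+h)_i$. Its $\ell_1$ norm is therefore at most $2\bar r\le2\sum_iq_ih_i^2$, as required.

Fix $M\ge2$ and let $\gamma=1/(32M^2)$. Given $\theta$ and $0<\eta\le M$, define the *residual* of any $z\in\mathbb R^{n+m}$ by
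$$\operatorname{res}(z)=\|\nabla\Phi(\theta-\eta Jz)-z\|_1 .$$

**Lemma 9.** *If $\operatorname{res}(z)\le\gamma$, then a joint computation of $O(M^{2/3}\ln M)$ steps finds $z'$ with $\operatorname{res}(z')\le\operatorname{res}(z)/2$.*

*Proof.* We take one inexact Newton step. Let $r=\operatorname{res}(z)$, and let $q$ and $G$ be as above at the point $\theta-\eta Jz$. Put
$$\Gamma=\eta\,G^\top JG,\qquad c=-\eta\,G^\top J(q-z).$$
The matrix $\Gamma$ is skew-symmetric. Since $|A_{ij}|\le1$ and $G$ is $\operatorname{diag}(\sqrt q)$ times an orthogonal projection, we have $\|\Gamma\|_F^2\le2M^2$ and $\|c\|_2\le Mr$.

Apply conjugate gradients, starting from $0$, to the system $(I+\Gamma^\top\Gamma)\xi=(I-\Gamma)c$. This stores $O(1)$ vectors and takes $O(1)$ steps per iteration. After $k$ iterations,
$$\|(I+\Gamma)\xi-c\|_2\le\|c\|_2\max_\lambda|P(\lambda)|$$
for every polynomial $P$ of degree at most $k$ with $P(0)=1$, where $\lambda$ ranges over the eigenvalues of $I+\Gamma^\top\Gamma$ [13, Lecture 38].

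We treat the large eigenvalues separately, as in [1]. At most $2M^{2/3}$ eigenvalues $\lambda_i$ exceed $1+M^{4/3}$. Multiply their factors $1-\lambda/\lambda_i$ by a normalized Chebyshev polynomial for $[1,1+M^{4/3}]$. Each of these factors lies in $[0,1]$ on that interval. Hence $k=O(M^{2/3}\ln M)$ iterations give
$$\|(I+\Gamma)\xi-c\|_2\le\|c\|_2/(8M)\le r/8 .$$
By skew-symmetry, $\|\xi\|_2\le\|(I+\Gamma)\xi\|_2\le(M+\frac18)r$.

Set $z'=q+G\xi$ and $h=-\eta J(z'-z)$. Then $G^\top h=c-\Gamma\xi$, so $\|G^\top h-\xi\|_2\le r/8$ and $\|G^\top h\|_2\le2Mr$. Also
$$\|h\|_\infty\le M(r+\sqrt2\|\xi\|_2)\le3M^2r\le\tfrac12 .$$
By (3),
$$\operatorname{res}(z')\le2\|G^\top h\|_2^2+\|G(G^\top h-\xi)\|_1\le8M^2r^2+\sqrt2\,r/8\le r/2.\qquad∎$$

*Proof of Lemma 5.* A *run* with parameter $M$ maintains a vector $Z$, a number $W$, and $\theta=-JZ$, all initially zero. Let $\zeta=\gamma^2/(256M^2)=2^{-18}M^{-6}$. The run repeats the following iteration $N=\lceil4L/\zeta\rceil$ times.

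Let $p=\nabla\Phi(\theta)$ and $f(\eta)=\|\nabla\Phi(\theta-\eta Jp)-p\|_1$. We have $f(0)=0$, and $f$ is $2$-Lipschitz by (2). If $f(M)\le\gamma$, take $\eta=M$. Otherwise call the iteration *short*, and use $O(\ln M)$ bisections to find $\eta\le M$ with $\gamma/2\le f(\eta)\le\gamma$.

In either case $\operatorname{res}(p)\le\gamma$. Applying Lemma 9 $O(\ln M)$ times gives $z$ with $\operatorname{res}(z)\le\zeta/(4M^2)$. By (2), the profile $\tilde z=\nabla\Phi(\theta-\eta Jz)$ has residual at most $\zeta/(4M)$. Add $\eta\tilde z$ to $Z$ and $\eta$ to $W$. This completes the iteration.

Let $\theta'=\theta-\eta J\tilde z$ and $p'=\nabla\Phi(\theta')$, so that $\|p'-\tilde z\|_1\le\zeta/(4M)$. Since $\langle\tilde z,J\tilde z\rangle=0$ and $\|J\tilde z\|_\infty\le1$, estimate (4) yields
$$\Phi(\theta')\le\Phi(\theta)+\zeta/4-\tfrac14\|p'-p\|_1^2 .$$
In a short iteration, (2) gives
$$\gamma/2\le f(\eta)\le M\|p-\tilde z\|_1+\|p'-p\|_1\le(M+1)\|p'-p\|_1+\zeta/4 .$$
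Hence $\|p'-p\|_1\ge\gamma/(8M)$, that is, $\frac14\|p'-p\|_1^2\ge\zeta$.

If $N'$ iterations are short, then at the end of the run
$$0\le\Phi(\theta)\le L+N\zeta/4-N'\zeta\le N\zeta/2-N'\zeta .$$
Thus $N'\le N/2$ and $W\ge NM/2$. By (1), $\operatorname{gap}(Z/W)\le\zeta/M\le M^{-7}$. The run takes $O(LM^{20/3}\ln^2M)=O(LM^{175/26})$ steps.

Solve performs runs with $M=2,4,8,\dots$. Its candidate is the output $Z/W$ of the last completed run, and is initially the uniform profile. If the run in progress after $s$ steps has parameter $M$, then $s=O(LM^{175/26})$ and the candidate has gap at most $2(M/2)^{-7}$. The lemma follows, because $7\cdot\frac{26}{175}=\frac{26}{25}$. ∎

### 6.2. The Scout Routine.

This routine plays multiplicative weights against best responses, as in [5], with a very large learning rate.

*Proof of Lemma 6.* Let $w_0=b_0-a_0$ and $\vartheta=(a_0+b_0)/2$. A run of length $r$ sets $\beta=n^{-2/r}/4$ and gives every row weight $1$. Each of its $r$ iterations does the following.

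1. Let $x$ be proportional to the weights, and let column $j$ be a best response to $x$. Use $x^\top Ae_j$ to update $\overline v$.
2. Transfer column $j$ to the row player, and use its smallest and largest entries to update $a$ and $b$.
3. Multiply by $\beta$ the weight of every row $i$ with $A_{ij}\ge\vartheta$.

At the end of the run, use $\min_i(A\bar y)_i$ to update $\underline v$, where $\bar y$ is the empirical distribution of the $r$ chosen columns.

Suppose that in some iteration the rows with $A_{ij}<\vartheta$ have mass at least $\beta$ under $x$. Then $\overline v\le x^\top Ae_j\le b-\beta(b-\vartheta)$, so $\rho^+\ge\beta w_0/2$.

Otherwise, every iteration multiplies the total weight by less than $2\beta$. The final total is then less than $n(2\beta)^r=\beta^{r/2}$. So every row has an entry of at least $\vartheta$ in more than half of the iterations, and its other entries in the chosen columns are at least $a$. Consequently $\underline v\ge(\vartheta+a)/2$, and $\rho^-\ge w_0/4$.

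In both cases $\max\{\rho^-,\rho^+\}\ge w_0\,n^{-2/r}/8$ from the end of the run onward. Scout performs runs of lengths $1,2,4,\dots$, so after $s$ iterations it has completed one of length greater than $s/4$. In parallel, it does the same with the players' roles exchanged. Since $\overline v-\underline v\le w_0$, the lemma follows. ∎

## 7. Analysis of the HonestPayback Protocol

The first four rounds, stage $0$, an unfinished last stage and all transfers contribute $O(1)$ to the regrets and the imbalance. It therefore suffices to study the base profiles of the completed stages $1,\dots,S$, where $S=T/K-O(1)$. A subscript $s$ on a record denotes its value when the base profile of stage $s$ is chosen. By Lemma 5,
$$\overline v_s-\underline v_s\le g_s\le(C_1L/s)^{26/25}.\tag{5}$$

### 7.1. Bounding the Regret.

*Proof of Lemma 7.* We treat the row player; the column player is symmetric. Regret is subadditive over a partition of the stages, so we consider each rule separately.

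Rule 1 is used at most $\sqrt{S\ell}$ times. A stage $s$ that uses Rule 2 contributes at most $Kg_s\le K\sqrt{\ell/s}$. In a low proposal the row player best-responds, so these stages contribute nothing positive. In the high proposals it follows MWU, so these contribute $O(\sqrt{S\ln n})$. As $\ell\le\ln n$, the total is $O(\sqrt{T\ln n})$.

Now suppose that $n=m$ and $L\le B<\infty$. Rule 1 contributes $O(B)$. By (5) and $g_s\le2$, Rule 2 contributes $O(\sum_sg_s)=O(L)$. Once $s$ exceeds a sufficiently large constant times $B^2/\ell$, we have both $g_s\le\sqrt{\ell/s}$ and $\nu(s-1)=B$, so Rule 3 is no longer reached. That rule therefore contributes $O(\sqrt{(B^2/\ell)\ln n})=O(B)$. ∎

### 7.2. Bounding the Imbalance.

*Proof of Lemma 8.* Let $d_s=\sum_{r\le s}(P_r-v)$, so that $D_T=Kd_S+O(1)$. We bound $d_S$ from above. The bound on $-d_S$ follows by exchanging the two sides throughout.

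Define the *overpayment* of stage $s$ by $o_s=\max\{P_s-v,0\}$ if the stage uses Rule 2 or 3, and by $o_s=0$ if it uses Rule 1. Low proposals have $o_s=0$. A high proposal is chosen only when $\rho_s^+\le\rho_s^-$, and its payoff has already been recorded, so it has
$$o_s\le b_s-\underline v_s=\rho_s^++(\overline v_s-\underline v_s).\tag{6}$$

*Early overpayments are bounded in terms of the room below.* If $\nu(s-1)<B$, then
$$o_s\le9\,\kappa^{8/s}\rho_s^-.\tag{7}$$
Under Rule 2 this holds because $o_s\le g_s\le\rho_s^-$. Under Rule 3 it follows from (6) and Lemma 6.

*Late overpayments are small.* Let $s_1=C_1^2L^2/\ell$. For $s\ge s_1$, (5) gives $g_s\le\sqrt{\ell/s}$. A high proposal is then chosen only if $\rho_s^+=\min\{\rho_s^-,\rho_s^+\}<g_s$, so (5) and (6) give $o_s\le2g_s$. This bound also holds under Rule 2. Hence, for $\tau\ge s_1$,
$$\sum_{s>\tau}o_s=O\left(L\,(L/\tau)^{1/25}\right).\tag{8}$$

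*Choice of parameters.* Let $h=\lfloor\min\{S,B\}/2\rfloor$, and let $N\le h$ be the number of open stages in $(h,2h]$. We have $U\ge16Q\ell$. So, if $C_2$ is large enough, then $h=\Omega(U)$, $h\ge\ell$, and
$$N=\lfloor\sqrt{2h\ell}\rfloor-\lfloor\sqrt{h\ell}\rfloor\ge\sqrt{h\ell}/4 .$$
Put $\mu=\sqrt{N/s_1}$. Then $\mu=\Omega(Q^{1/4})$, and we may assume that $\mu\ge18$. Set
$$s_*=\frac{8\ell}{\ln(\mu/9)},\qquad\tau=\frac N\mu=\mu s_1 .$$
Note that $\mu L\le\tau\le h$, and that $\nu(h)<B$.

For $s\le s_*$ we use $o_s\le2$. For $s_*<s\le\tau$, (7) gives $o_s\le\mu\rho_s^-\le\mu\rho_h^-$. For $s>\tau$ we use (8). Altogether,
$$\sum_{s\ge1}o_s\le2s_*+N\rho_h^-+O(L\mu^{-1/25}).\tag{9}$$

*Paying back cancels the middle term.* Let $H=2+2h(\overline v_h-\underline v_h)$. By (5), $H=O(1+L\mu^{-1/25})$. Let $s'$ be the last index in $\{0,\dots,S\}$ with $d_{s'}\le H$.

Rule 1 chooses the payoff $b_s$ only if $d_{s-1}<0$, and then $d_s\le2$. It therefore makes no such choice in $(s',S]$. So every stage in this interval has $P_s-v\le o_s$. If $s'\ge h$, then (8) gives $d_S\le H+O(L\mu^{-1/25})$.

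Suppose instead that $s'<h$. Every open stage $s\in(h,2h]$ then has
$$d_{s-1}>H\ge(s-1)(\overline v_s-v).$$
Rule 1 therefore applies, and $P_s=a_s\le a_h\le v-\rho_h^-$. These $N$ stages lower the sum by at least $N\rho_h^-$. By (9), $d_S\le H+2s_*+O(L\mu^{-1/25})$.

In both cases $d_S=O(1+\ell/\ln\mu+L\mu^{-1/25})$, and $\mu=\Omega(Q^{1/4})$ gives the lemma. ∎

## 8. Lower Bounds on the Rate of Convergence to the Value

We first recall the example of [4]. Let one uniformly random row of $A$ be zero and all other entries be $1$. The value is $0$, no payoff is negative, and the first payoff has expectation at least $1/2$. So every protocol, even a randomized one, has $\mathbb E|D_T|\ge1/2$ in some game. We use this whenever the bound to be proved is $O(1)$.

Both constructions below hide a game of the following kind. Each action has a depth, and the player with the deeper action wins $1$. If both actions have maximal depth, the payoff is a hidden sign $\sigma$. The value is then $\sigma$, which is an extreme entry of the matrix. A small perturbation prevents the players from reaching the maximal depth quickly.

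### 8.1. Deterministic Protocols.

We build the matrix while the protocol runs, adding terms that are orthogonal to all earlier play, as in [6, 9, 15]. The closest construction is Tsuchiya's [15], from which we take the idea of nested sets of surviving actions. His sets shrink by about half in each round, and his games have value zero. We shrink the sets by a factor of about $\delta$, and arrange the terms so that the value is both unknown and within $O(\delta)$ of an extreme entry.

**Lemma 10.** *Let $0<\delta\le1/2$, and let $k\ge1$ be an integer with $(3/\delta)^k\le\kappa$. For every deterministic protocol there is a matrix $A\in[-1,1]^{n\times m}$ such that*
$$|D_T|+3\delta R_T\ge k/4\qquad\text{for all }T\ge k .$$

*Proof.* Let $p_0\in\mathbb R^n$ be the all-ones vector and let $X_0=\{1,\dots,n\}$. After the protocol selects $x_t$ in round $t\le k$, consider the polytope of vectors $p\in[-\delta,1]^n$ that vanish outside $X_{t-1}$ and are orthogonal to $x_1,\dots,x_t$. Let $p_t$ be a vertex with the largest coordinate sum, and let $X_t=\{i:p_t(i)=1\}$.

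The sum is nonnegative, because the polytope contains $0$. At a vertex, at most $t$ coordinates in $X_{t-1}$ lie strictly between $-\delta$ and $1$. Therefore
$$0\le(1+\delta)(|X_t|+t)-\delta|X_{t-1}|,$$
so $|X_t|\ge\frac{2\delta}3|X_{t-1}|-t$. It follows that
$$|X_k|\ge(2\delta/3)^kn-\tfrac32k\ge2^k-\tfrac32k>0 .$$
Define $q_t\in\mathbb R^m$ and $Y_t$ in the same way from $y_1,\dots,y_t$. The game is
$$A=\frac14\left(\sum_{r=1}^k\left(p_{r-1}q_r^\top-p_rq_{r-1}^\top\right)+\sigma\,p_kq_k^\top\right),\qquad\sigma\in\{-1,1\}.$$
In round $t\le k$ we compute the feedback from the first $t$ terms of the sum. All remaining terms vanish when multiplied by $x_t$ on the left or by $y_t$ on the right. So this feedback is correct for $A$, whatever $\sigma$ is.

To bound the entries, set $p_{k+1}=0$ and $\alpha_i(c)=p_c(i)-p_{c+1}(i)$ for $0\le c\le k$. Define $\beta_j$ likewise from the vectors $q_c$. Substituting $p_r(i)=\sum_{c\ge r}\alpha_i(c)$, and similarly for $q_r(j)$, gives
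$$4A_{ij}=\sum_{c,c'}\alpha_i(c)\,\beta_j(c')\,F(c,c'),$$
where $F(c,c')=\operatorname{sign}(c'-c)$, except that $F(k,k)=\sigma$.

The sequence $p_0(i),p_1(i),\dots$ consists of ones, then at most one other number in $[-\delta,1]$, then zeros. Hence $\alpha_i$ has sum $1$ and $\ell_1$ norm at most $1+2\delta$, and so does $\beta_j$. This yields
$$|4A_{ij}|\le(1+2\delta)^2\le1+6\delta\le4 .$$
The same bound applies to the partial sums used for the feedback.

Suppose that the first $k$ payoffs have a nonnegative sum, and choose $\sigma=-1$. The other case is symmetric, with $\sigma=1$. Take $i^*\in X_k$ and $j^*\in Y_k$. For all $i$ and $j$,
$$4A_{i^*j}=-1,\qquad4A_{ij^*}=1-2p_k(i)\ge-1 .$$
Thus $v=-1/4$ and $D_k\ge k/4$. We claim that
$$A_{ij}-v\ge-3\delta\,(A_{ij^*}-v)\qquad\text{for all }i,j.\tag{10}$$
Equivalently, $4A_{ij}+1\ge-6\delta(1-p_k(i))$. If $p_k(i)\le0$, this follows from the bound on the entries. If $p_k(i)>0$, then $\alpha_i$ has weight $p_k(i)$ on $k$ and weight $1-p_k(i)$ on $k-1$. Since $F(k,\cdot)=-1$, we get $4A_{ij}+1\ge-2\delta(1-p_k(i))$. This proves (10).

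Comparison with $i^*$ and $j^*$ shows that $R_T\ge\sum_{t\le T}(x_t^\top Ae_{j^*}-v)$, and every term of this sum is nonnegative. Applying (10) to the rounds after $k$ gives $D_T\ge k/4-3\delta R_T$. ∎

*Proof of Theorems 3(a) and 2(a).* Let $U=\min\{R,T\}$, so that $R_T\le2U$ in every game. Put
$$\phi=\min\left\{U,\frac{\ell}{\ln(2+U/\ell)}\right\},\qquad k=\lfloor\phi/20\rfloor .$$
If $k=0$, then $\psi(\kappa,U)=O(1)$ and we are done. Otherwise take $\delta=k/(48U)$. Lemma 10 requires $k\ln(144U/k)\le\ell$. The left side is increasing in $k$ on $(0,U]$, so it suffices to check this at $k=\phi/20$.

- If $\phi=U$, then $U\le\ell/\ln2$, and the left side is $\frac U{20}\ln2880<\ell$.
- Otherwise $U/\phi\le(2+U/\ell)^2$, and the left side is at most $\frac\ell{20}(2+\log_22880)<\ell$.

The lemma now gives $|D_T|\ge k/4-6\delta U=k/8=\Omega(\psi(\kappa,U))$. Theorem 2(a) is the case $R=2T$. ∎

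### 8.2. Randomized Protocols.

Against a randomized protocol the matrix must be fixed in advance, so we hide the depths with Gaussian noise. The next lemma is a form of the standard conditioning argument for adaptive products with a Gaussian matrix; see [11] and [16, Lemma 5.1].

**Lemma 11.** *Let $M=S+\tau G$, where $S$ is fixed and $G$ has independent standard Gaussian entries. Consider an oracle that, given $w$ with $\|w\|_2\le1$, returns $Sw+\tau g$ or $S^\top w+\tau g$ as requested, with a fresh standard Gaussian vector $g$ each time.*

*Any adaptive sequence of products with $M$ and $M^\top$ can be simulated exactly in distribution, with one oracle call per product and no other access to $S$. The vector submitted to the oracle depends only on the current and earlier query vectors.*

*Proof.* Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the earlier left and right queries. The earlier answers determine $\Pi M$ and $M\Pi'$. We maintain the invariant that, given these answers, $(I-\Pi)G(I-\Pi')$ is a standard Gaussian matrix between the two orthogonal complements.

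Consider a right query $y$. If $y=\Pi'y$, the answer is already known, and we submit $w=0$. Otherwise let $w$ be the unit vector along $(I-\Pi')y$. The only unknown part of the answer is determined by $(I-\Pi)Mw$. Its conditional distribution is that of $(I-\Pi)(Sw+\tau g)$, so projecting the oracle's reply simulates it. It is independent of the block of $G$ that remains unexposed, so the invariant is preserved. Left queries are handled symmetrically. ∎

The same induction applies to interleaved queries to several matrices with independent noise.

*Proof of Theorem 2(b).* We may assume that $T\ge2$. Set
$$h=\lceil48\log_2T\rceil,\qquad k=\min\left\{T,\left\lfloor\frac{\lfloor\log_2\kappa\rfloor-1}{h}\right\rfloor\right\}.$$
The claimed bound is $O(1+k)$, so we may also assume that $k\ge1$. Let $d=hk+1$ and $\tau=1/(16Td^{3/2})$. Since $2^d\le\kappa$, we can label the rows by strings in $\{0,1\}^d$ so that every string is used, and likewise the columns.

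*The random game.* Choose $z\in\{0,1\}^d$ and $\sigma\in\{-1,1\}$ uniformly and independently. Write $u_{\le r}$ for the first $r$ bits of a string $u$, and let $z'_{\le r}$ be $z_{\le r}$ with its last bit flipped.

For $1\le r\le d$, let $S_r$ be the matrix with rows and columns indexed by $\{0,1\}^r$ that has $+1$ at $(z'_{\le r},z_{\le r})$ and $-1$ at $(z_{\le r},z'_{\le r})$. The matrix $S_d$ also has $\sigma$ at $(z,z)$. All other entries are zero. Let $M_r=S_r+\tau G_r$, where the $G_r$ are independent standard Gaussian matrices. For a row labeled $u$ and a column labeled $u'$, define
$$A(u,u')=\frac12\sum_{r=1}^dM_r(u_{\le r},u'_{\le r}).$$

Without the noise, $2A(u,u')$ is $1$ if $u'$ shares a longer prefix with $z$ than $u$ does, and $-1$ in the opposite case. It is $\sigma$ at $(z,z)$ and $0$ at all other ties. In this noiseless game $(z,z)$ is a saddle point, so the value is $\sigma/2$.

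Call the noise *good* if all entries of all the $G_r$ have absolute value at most $4\sqrt d$. This fails with probability at most $4\cdot4^de^{-8d}<1/100$. Good noise changes each entry of $A$ by at most $1/(8T)$, so
$$|A_{ij}|\le\frac12+\frac1{8T}\le1,\qquad\sigma v\ge\frac12-\frac1{8T}.$$
For the analysis, extend the protocol arbitrarily to feedback that is inconsistent with every game with entries in $[-1,1]$.

Let $\mathcal E$ be the event that $\sigma\sum_{t\le k}x_t^\top Ay_t\le0$. If the noise is good and $\mathcal E$ occurs, then
$$-\sigma D_T\ge T\left(\frac12-\frac1{8T}\right)-(T-k)\left(\frac12+\frac1{8T}\right)\ge\frac k2-\frac14\ge\frac k4.\tag{11}$$

*The sign stays hidden for $k$ rounds.* The feedback of one round can be computed from one left product and one right product with each $M_r$. Simulate these products as in Lemma 11, and call the resulting experiment *real*.

Define a *truncated* experiment with the same simulator and one change: in round $t$, the oracles for the levels $r>ht$ return only the noise $\tau g$. Since $hk<d$, the first $k$ rounds of the truncated experiment are independent of $\sigma$. So $\mathcal E$, computed from the simulated payoffs, has probability at least $1/2$ there.

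In the truncated experiment, the history before round $t$ depends on $z$ only through its first $h(t-1)$ bits. Condition on these bits, the protocol's seed and the history. The vectors $w$ submitted in round $t$ are then fixed, and for $r>ht$ the prefix $z_{\le r-1}$ is uniform over $2^{r-1-h(t-1)}$ strings.

The matrix $S_r$ has squared Frobenius norm at most $3$. It is supported on the rows and columns indexed by the two extensions of $z_{\le r-1}$. Consequently
$$\mathbb E\|S_rw\|_2^2\le3\cdot2^{-(r-1-h(t-1))},$$
and the same holds for $S_r^\top$. The sum of these bounds over $r>ht$ is at most $6\cdot2^{-h}$.

The relative entropy between $N(0,\tau^2I)$ and $N(S_rw,\tau^2I)$ is $\|S_rw\|_2^2/(2\tau^2)$. Apply the chain rule to the joint law of $z$, $\sigma$, the seed and the oracle replies in the first $k$ rounds. The relative entropy of the truncated experiment with respect to the real one is at most
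$$\frac{6k\,2^{-h}}{\tau^2}\le1536\,T^3d^3\,2^{-h}\le12288\,h^3\,2^{-7h/8}<\frac1{50}.$$
Here we used $d\le2hT$, $T^6\le2^{h/8}$ and $h\ge48$. By Pinsker's inequality the two experiments are within total variation distance $1/10$. So $\mathcal E$ has probability at least $2/5$ in the real experiment.

With probability more than $1/3$, therefore, the noise is good and $\mathcal E$ occurs. By averaging and (11), there is a fixed matrix $A\in[-1,1]^{n\times m}$ for which $|D_T|\ge k/4$ with probability at least $1/3$ over the protocol's seed. Hence $\mathbb E|D_T|\ge k/12$, which is the claimed bound.

Finally, if $T\ge\ell^2$, then $\ln(2+T/\ell)\ge\frac12\ln(T+1)$, so this bound is $\Omega(\psi(\kappa,T))$. ∎
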